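# Wrong Attractors versus Local Settling Rate in Differential Multiplier Decoding of Noisy Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified differential multiplier method (MDMM) of Platt and Barr decodes a noisy $n\times n$ permutation matrix with a network that is damped by a penalty of strength $c$. Their experiments suggested that $c$ need not depend on $n$. For any signal with a unique nearest permutation, we show that a wrong permutation has a positively damped equilibrium exactly when $c$ exceeds a margin $m^*$ of the signal. That permutation then attracts an open set of states.

We determine the margin for a unit codeword in Gaussian noise of variance $1/(2x\log n)$. For fixed $1<x<2$, with high probability, $m^*=n^{-b+o(1)}$, where $b=(1+\sqrt{x(2-x)})/2$. For every $c$, either a wrong permutation attracts, or every equilibrium has linearized decay rate at most $n^{-b+o(1)}$. This exponent is attained. For $x>2$ the obstruction disappears.

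As an example, at a fixed noise level $\sigma$ and a fixed $c>0$, the number of positively damped permutations is $\exp((c/\sigma+o(1))\,n\sqrt{2\log n})$ with high probability.

## 1. Introduction

Analog networks often have to produce discrete answers. A penalty can enforce discreteness, but its strength is hard to choose. A weak penalty leaves the constraints violated, and a strong one traps the network at a poor answer. Platt and Barr [12] proposed adding neurons that estimate Lagrange multipliers, so that the constraints hold exactly and the penalty is needed only for damping.

Their example for the MDMM is analog decoding. Given a signal matrix $I$, the task is to

$$\text{maximize }\langle I,V\rangle\quad\text{subject to}\quad V_{ij}(1-V_{ij})=0,\quad \sum_jV_{ij}=1,\quad\sum_iV_{ij}=1. \tag{1}$$

The solution $P^*$ is the permutation matrix nearest to $I$. We call every other permutation *wrong*. Platt and Barr found $c=0.2$ adequate for both $n=5$ and $n=20$. They suggested that the choice is insensitive to size, and that the network follows a new signal without being reset.

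This paper determines how far these observations extend. Let $I=P_0+\sigma J$, where $P_0$ is the transmitted permutation and $J$ has independent standard normal entries. Assume that $\sigma$ is bounded above and that

$$\frac{1}{2\sigma^2\log n}\to x\in[0,\infty). \tag{2}$$

A fixed signal-to-noise ratio corresponds to $x=0$. Put

$$b(x)=1\quad(0\le x\le1),\qquad b(x)=\tfrac12\Big(1+\sqrt{x(2-x)}\Big)\quad(1<x<2). \tag{3}$$

The following holds with high probability (w.h.p.) as $n\to\infty$. The last column is optimized over $c$ and over the equilibrium multipliers, and both may depend on the signal.

| Signal strength | Critical penalty $m^*$ | Best linearized decay rate with no linearly stable wrong answer |
|---|---|---|
| $0\le x\le1$ | $n^{-1+o(1)}$ | at most $n^{-1+o(1)}$ |
| $1<x<2$ | $n^{-b(x)+o(1)}$ | $n^{-b(x)+o(1)}$ |
| $x>2$ | $1-\sqrt{2/x}+o(1)$ | at least a positive constant |

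In the middle range, $P^*$ agrees with the transmitted word in all but $o(n)$ rows. So the conflict between damping and correctness occurs even where decoding is useful.

Section 2 reviews the decoder and earlier work on margins. Section 3 finds the critical penalty for an arbitrary signal. Section 4 bounds the decay rate, including at equilibria with indefinite damping. Section 5 proves the table. Section 6 counts the attractors at a fixed noise level and examines operation without reset.

## 2. Earlier Work on Multiplier Networks and Margins

This section describes the network and then the combinatorial quantity that controls it.

### 2.1. The Multiplier Decoder

Let $B$ map a matrix to its $2n$ row and column sums. For $p=(\alpha,\beta)$ we have $(B^Tp)_{ij}=\alpha_i+\beta_j$. Write $\circ$ for the entrywise product, and let $g(V)=V\circ(1-V)$. With the same strength $c\ge0$ on all constraints, the MDMM for (1) is

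$$\begin{aligned}\dot V&=I-(\lambda+c\,g(V))\circ(1-2V)-B^T\big(p+c(BV-1)\big),\\ \dot\lambda&=g(V),\qquad \dot p=BV-1.\end{aligned} \tag{4}$$

We take $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|I\|_\infty$ for the largest absolute entry.

An equilibrium consists of a permutation $V=P$, an arbitrary $p$, and $\lambda=-\mu/2$, where

$$\mu=2(2P-1)\circ(I-B^Tp). \tag{5}$$

Let $M$ be entrywise multiplication by $\mu$. Linearizing (4) with $V=P+e$ and differentiating once gives

$$\ddot e+D\dot e+Ke=0,\qquad K=1+B^TB,\qquad D=M+cK. \tag{6}$$

Here $D$ is the damping matrix of [12]. The operator $K$ has diagonal entries $3$. It is the identity on $S=\ker B$, and its eigenvalues on $S^\perp$ are $n+1$ and $2n+1$.

The *decay rate* of the equilibrium is

$$\gamma=-\max\{\operatorname{Re}s:\det(s^2+sD+K)=0\}. \tag{7}$$

This omits only the $2n$ zero eigenvalues that come from the free choice of $p$. The equilibrium is linearly stable if $\gamma>0$, and linearly unstable if $\gamma<0$. We call $P$ *damped* if one of its equilibria has $D$ positive definite. We say that $P$ *attracts* if $V(t)\to P$ from a nonempty open set of initial states.

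General theory gives local convergence to regular strict constrained minima once $c$ is large [12, 13]. In (1), however, every permutation is an isolated feasible point, and hence a local optimum. A recent primal-dual method for binary problems [11] likewise guarantees a binary limit, but not an optimal one.

### 2.2. Margins of Assignment Problems

Let $d(P,P')=n-\langle P,P'\rangle$ be the number of rows in which two permutations differ. The *margin* of $P$ is

$$m(P)=\min_{P'\ne P}\frac{\langle I,P-P'\rangle}{d(P,P')},\qquad m^*=m(P^*). \tag{8}$$

This is a minimum mean cycle. Its duality with approximate complementary slackness is classical [2, 9]. A ratio of the same kind bounds the running time of belief propagation, where it has been estimated by isolation lemmas [3].

The number $m^*/2$ is the $\ell_\infty$ stability radius of the optimum. Friedlander [8] bounds this radius for Gaussian perturbations of a base cost in terms of Gaussian width. He proves sharpness, with an exponential limit law, at neutral base costs such as zero. For permutations this gives the scale $\sigma/(n\sqrt{\log n})$.

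We claim no novelty for the pure-noise case, or for the technique of translating a Gaussian measure. A transmitted codeword is not a neutral base cost. We show that for $1<x<2$ it raises the margin by a power of $n$, and we identify the power.

We use the following result of Dai, Cullina and Kiyavash [4, Theorems 3.1, 3.2 and 3.4]. For the signal $uP_0+J$ with $u>0$, let $d$ be the distance from the nearest permutation to $P_0$. Fix $y\in[1/2,1)$, and put $h(y)=1+2\sqrt{y(1-y)}$.

- If $u^2/2\ge h(y)\log n$, then $\mathbb E\,d\le n^{y+o(1)}$.
- If $u^2/2\le h(y)\log n-\omega(\log\log n)$, then $d=\Omega(n^y)$ w.h.p.
- If $u^2/2\ge2\log n+\omega(1)$, then $d=0$ w.h.p.

The function $h$ is decreasing, and $h(b(x))=x$ for $1<x<2$. Therefore, if $u^2/(2\log n)\to x$, then w.h.p.

$$d=n^{b(x)+o(1)}\quad(x<2),\qquad d=0\quad(x>2). \tag{9}$$

## 3. The Critical Penalty Strength

This section finds all damped permutations. The signal is arbitrary.

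### 3.1. The Best Damping at a Permutation

**Theorem 1.** *Among the equilibria with output $P$, the largest value of the least eigenvalue of $D$ is $c+m(P)$. It is attained at an equilibrium with $\mu_{ij}\ge m(P)$ for all $i,j$.*

*Moreover, suppose that an equilibrium with output $P$ has $\mu_{ij}+c\ge\delta>0$ for all $i,j$. Then $V(t)\to P$ from every state within distance $\delta/(2+6c)$ of it. Hence every damped permutation attracts.*

*Proof.* Let $v=P-P'$. Then $v\in S$, $|v|^2=2d(P,P')$, and $v\circ v=(2P-1)\circ v$. By (5),

$$\langle v,Mv\rangle=2\langle I-B^Tp,v\rangle=2\langle I,v\rangle. \tag{10}$$

Choose $P'$ to attain the minimum in (8). For every $p$, this gives a vector $v\in S$ with

$$\langle v,Dv\rangle/|v|^2=c+m(P). \tag{11}$$

For the converse, put $m=m(P)$. By (8), $P$ maximizes $\langle I-mP,\cdot\rangle$ over permutations. Assignment duality gives $p$ with $B^Tp\ge I-mP$ entrywise, with equality on the support of $P$. Add $m/2$ to every $\alpha_i$. Then (5) gives $\mu_{ij}\ge m$ everywhere, so $D\succeq c+m$.

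For the basin we use the squared distance to the equilibrium, as in [1]. Let $(e,\ell,q)$ be the displacement of $(V,\lambda,p)$, and let $W=(|e|^2+|\ell|^2+|q|^2)/2$. We have $g(V)=(1-2P)\circ e-e\circ e$. Substitution in (4) gives

$$\dot W=-\sum_{ij}e_{ij}^2\Big[\mu_{ij}+c-\ell_{ij}-3c(1-2P_{ij})e_{ij}+2ce_{ij}^2\Big]-c|Be|^2. \tag{12}$$

In the stated ball, $|\ell_{ij}|+3c|e_{ij}|\le\delta/2$, so $\dot W\le-\delta|e|^2/2$. The ball is therefore forward invariant, and $\int_0^\infty|e|^2dt$ is finite. Since $\dot e$ is bounded, $e\to0$. ∎

### 3.2. Positive Damping Does Not Select the Nearest Permutation

The next lemma is a finite form of Ekeland's variational principle [6].

**Lemma 2.** *Let $R$ be a permutation and let $t$ be real. If $P$ maximizes $\langle I+tR,\cdot\rangle$ over permutations, then $m(P)\ge-|t|$.*

*Proof.* For every $P'$, we have $\langle I,P-P'\rangle\ge t\langle R,P'-P\rangle\ge-|t|\,d(P,P')$. ∎

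**Corollary 3.** *If $P^*$ is unique, then $\max_{P\ne P^*}m(P)=-m^*$. Thus some wrong permutation is damped if and only if $c>m^*$.*

*Proof.* For $P\ne P^*$, taking $P'=P^*$ in (8) gives $m(P)\le-m^*$. A permutation attaining the minimum that defines $m^*$ ties with $P^*$ as a maximizer of $\langle I-m^*P^*,\cdot\rangle$. By Lemma 2, its margin is at least $-m^*$. Now apply Theorem 1. ∎

As a small illustration, let $n=2$ and let $I$ be the identity matrix times $a>0$. The identity has margin $a$, and the transposition has margin $-a$. For $c>a$ the transposition attracts, although the signal has no noise.

## 4. Why a Small Penalty Is Slow

Equation (11) exhibits a direction with weak or negative damping. This alone does not bound the decay rate, because coupling to other modes can supply damping. This section shows that the extra damping is small, since the modes outside $S$ are much stiffer than those inside.

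**Theorem 4.** *Put $\Lambda=8\|I\|_\infty+25$. Assume that $c\le1/(2\Lambda)$ and $n\ge12\Lambda^5$. Every equilibrium with output $P$ and $\gamma\ge0$ satisfies*

$$\gamma\le c+m(P)+\varepsilon_n,\qquad\varepsilon_n=\frac{162\,\Lambda^6\log_2n}{n}. \tag{13}$$

*If $P^*$ is unique, it has an equilibrium with $\gamma\ge\min\{(c+m^*)/2,\;1/\Lambda\}$.*

*Proof.* We prove (13) in three steps.

*The multipliers are bounded.* Since $\gamma\ge0$, the symmetric matrix $s^2+sD+K$ is nonsingular for all real $s>0$. It is positive definite for large $s$, and hence also for $s=1$. Its diagonal gives $\mu_{ij}>-4-3c\ge-7$.

Every position $(i,j)$ belongs to the four-entry support of some $P-P'$ with $d(P,P')=2$. By (10), these four entries of $\mu$ sum to at most $8\|I\|_\infty$. Thus

$$\|M\|\le8\|I\|_\infty+21=\Lambda-4. \tag{14}$$

*The stiff modes can be eliminated.* Let $\Pi$ be the orthogonal projection onto $S$, and let $H=(\Pi M+c)|_S$. By (11), $\lambda_{\min}(H)\le c+m(P)$. On $S\oplus S$, define

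$$G_0=\begin{pmatrix}0&1\\-1&-H\end{pmatrix},\qquad\text{so that}\qquad G_0+G_0^{-1}=-\begin{pmatrix}H&0\\0&H\end{pmatrix}. \tag{15}$$

Both $G_0$ and $G_0^{-1}$ have norm at most $\Lambda-2$.

Consider linear maps $X:S\oplus S\to S^\perp$ and $L:S\oplus S\to S$ with

$$\|X\|\le6\Lambda^2/n,\qquad\|L\|\le6\Lambda^4/n. \tag{16}$$

Let $G$ be $G_0$ with $L$ added to its second block row, and let $\Phi(u,w)=u+X(u,w)$. The assumptions give $\|X\|\le1$ and $\|L\|\le1/(2\Lambda)$. Consequently

$$\|\Phi\|\le2,\qquad\|G\|\le\Lambda,\qquad\|G^{-1}\|\le2\Lambda,\qquad\|(1+cG)^{-1}\|\le2.$$

Since $\|K^{-1}\|\le1/n$ on $S^\perp$, the continuous map

$$(X,L)\mapsto\Big(-K^{-1}\big[XG^2+(1-\Pi)M\Phi G\big](1+cG)^{-1},\;-\Pi MXG\Big)$$

sends the compact convex set (16) into itself. By Brouwer's theorem it has a fixed point. The two fixed-point equations are the $S^\perp$ and $S$ components of

$$\Phi G^2+D\Phi G+K\Phi=0. \tag{17}$$

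An eigenvector of $G$ with eigenvalue $s$ has the form $(u,su)$ with $u\ne0$. Its image under $\Phi$ is nonzero. So every eigenvalue of $G$ is one of the roots in (7).

*The remaining problem is nearly symmetric.* By (15),

$$Z:=G+G^{-1}=-\operatorname{diag}(H,H)+F,\qquad\|F\|\le(1+2\Lambda^2)\|L\|\le\eta:=18\Lambda^6/n.$$

Each eigenvalue $s+1/s$ of $Z$ has real part $(1+|s|^{-2})\operatorname{Re}s\le-\gamma$.

We now use an argument of Kahan [10]. In an orthonormal Schur basis, write $Z=\Delta+T$, with $\Delta$ diagonal and $T$ strictly upper triangular. Then $T$ is the strictly upper triangular part of $Z-Z^*=F-F^*$, a matrix of norm at most $2\eta$.

Repeatedly halving the index set splits $T$ into at most $\lceil\log_2(2n^2)\rceil\le4\log_2n$ pieces. Each piece consists of submatrices of $F-F^*$ in disjoint rows and columns, so it has norm at most $2\eta$. Hence $\|T\|\le8\eta\log_2n$.

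Let $y$ be a unit eigenvector for the least eigenvalue of $\operatorname{diag}(H,H)$. Then

$$-\lambda_{\min}(H)-\eta\le\operatorname{Re}\,y^*Zy\le-\gamma+8\eta\log_2n.$$

This proves (13).

For the last assertion, take the equilibrium of Theorem 1 with output $P^*$. All its $\mu_{ij}$ are positive, so (14) holds. A root $s$ with unit null vector $u$ satisfies $s^2+as+k=0$, where

$$k=u^*Ku\ge1,\qquad c+m^*\le a=u^*Du\le\Lambda k.$$

If $s$ is not real, then $\operatorname{Re}s=-a/2$. If it is real, then $s\le-k/a\le-1/\Lambda$. ∎

## 5. The Critical Strength in Gaussian Noise

This section relates the margin to the number of decoding errors and then derives the tradeoff. From now on, $I=P_0+\sigma J$ with $\sigma$ bounded, and (2) holds. Then $\sigma=n^{o(1)}$, the optimum is unique almost surely, and $\|I\|_\infty\le1+3\sigma\sqrt{\log n}$ w.h.p.

### 5.1. The Margin and the Number of Errors

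For real $t$, let $Y_t=(1-t)P_0+\sigma J$, and let $\hat P_t$ be its nearest permutation. Define the number of errors and the excess score by

$$d_t=d(\hat P_t,P_0),\qquad\Gamma_t=\langle Y_t,\hat P_t-P_0\rangle\ge0.$$

**Lemma 5.** *For every real $t$, the margins of $I$ satisfy*

$$\mathbb E\,\#\{P:m(P)>t\}=\mathbb E\exp\big(-t(d_t+\Gamma_t)/\sigma^2\big). \tag{18}$$

*For $t\ge0$, the left side equals $\Pr(m^*>t)$.*

*Proof.* We have $m(P)>t$ exactly when $P$ is the unique maximizer for the signal $I-tP$. Put $v=P-P_0$ and $d=d(P,P_0)$. Then $|v|^2=2d$ and $I-tP=Y_t-tv$. The density of this shifted law with respect to the law of $Y_t$, evaluated at $Y_t$, is

$$\exp\big(-(t\langle\sigma J,v\rangle+t^2d)/\sigma^2\big).$$

On the event $\hat P_t=P$ we have $\langle\sigma J,v\rangle=\Gamma_t+(1-t)d_t$. The density there is therefore $\exp(-t(d_t+\Gamma_t)/\sigma^2)$. Summing over $P$ proves (18). Finally, only $P^*$ can have a positive margin. ∎

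**Theorem 6.** *W.h.p., $m^*=n^{-b(x)+o(1)}$ if $0\le x<2$, and $m^*=1-\sqrt{2/x}+o(1)$ if $x>2$.*

*Proof.* Let $x<2$ and $b=b(x)$. Take $t=n^{-b\pm\epsilon}$, with $0<\epsilon<1/2$ fixed. Since $t\to0$, equation (9) gives $d_t=n^{b+o(1)}$ w.h.p. Also $0\le\Gamma_t\le2d_t\|Y_t\|_\infty$. Hence, w.h.p.,

$$(d_t+\Gamma_t)/\sigma^2=n^{b+o(1)}.$$

The integrand in (18) lies in $[0,1]$. Therefore $\Pr(m^*>n^{-b+\epsilon})\to0$ and $\Pr(m^*>n^{-b-\epsilon})\to1$.

Now let $x>2$, so that $P^*=P_0$ w.h.p. For fixed $t\in[0,1)$, the event $m(P_0)>t$ is almost surely the event $d_t=0$. By (9), its probability tends to $1$ if $x(1-t)^2>2$, and to $0$ if $x(1-t)^2<2$. ∎

For instance, the strength $c=0.2$ gives a wrong attractor w.h.p. throughout $2<x<3.125$. In this range the exact solution of (1) makes no errors at all, w.h.p.

### 5.2. The Tradeoff

**Theorem 7.** *Each of the following holds w.h.p., simultaneously for all the indicated values of $c$.*

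*(a) Let $0\le x<2$. For every $c\ge0$, either a wrong permutation is damped and attracts, or every equilibrium has $\gamma\le n^{-b(x)+o(1)}$.*

*(b) Let $1<x<2$, and fix $0<\epsilon<1$. For $0\le c\le(1-\epsilon)m^*$, every equilibrium with a wrong output is linearly unstable. Moreover, $P^*$ has an equilibrium with $\gamma\ge m^*/2=n^{-b(x)+o(1)}$.*

*(c) Let $x>2$. There is a constant $c_0(x)>0$ such that, for $0\le c\le c_0$, every equilibrium with a wrong output is linearly unstable. Moreover, $P^*$ has an equilibrium with $\gamma\ge c_0$.*

*Proof.* W.h.p. $\Lambda=O(\sqrt{\log n})$. Hence $n\ge12\Lambda^5$ and $\varepsilon_n=n^{-1+o(1)}$. If $x<2$, Theorem 6 also gives $m^*\le1/(2\Lambda)$.

For (a), if $c>m^*$, apply Corollary 3 and Theorem 1. If $c\le m^*$, Theorem 4 gives $\gamma\le2m^*+\varepsilon_n$ at every equilibrium.

For (b), we have $b(x)<1$, so $\varepsilon_n=o(m^*)$. Every wrong $P$ then satisfies

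$$c+m(P)+\varepsilon_n\le-\epsilon m^*+\varepsilon_n<0.$$

By (13), none of its equilibria can have $\gamma\ge0$. The last assertion of Theorem 4 gives the rate at $P^*$.

For (c), w.h.p. $\Lambda$ is bounded by a constant and $m^*$ is bounded away from zero. Choose $c_0$ below the resulting lower bounds on $m^*/2$ and $1/(2\Lambda)$, and argue as in (b). ∎

An equilibrium with $D\succ0$ is linearly stable, by the quadratic equation at the end of Section 4. So Theorems 6 and 7 prove the table in Section 1. For $1<x<2$, they also show that wrong answers first become linearly stable at $c=(1+o(1))m^*$, even when indefinite damping is allowed.

## 6. Examples

This section treats two features of the experiment in [12]: a fixed noise level, and a change of signal without reset. Put $\theta=\sqrt{2\log n}$. Both examples use the following fact.

**Lemma 8.** *Fix $u>0$. W.h.p., the positions with $J_{ij}\ge\theta-u$ contain $r=\exp((u+o(1))\theta)$ permutations with disjoint supports.*

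*Proof.* Each position qualifies independently with probability $q$, where $nq=\exp((u+o(1))\theta)$. Color these positions independently and uniformly with $\lfloor nq/(2\log n)\rfloor$ colors. Each color class is a random bipartite graph with edge probability at least $2\log n/n$. It has a perfect matching with probability $1-o(1)$ [7]. By Markov's inequality, w.h.p. at least half the classes have one. ∎

### 6.1. Decoding at a Fixed Noise Level

**Theorem 9.** *Fix $\sigma>0$ and $c>0$. W.h.p., the number $N$ of damped permutations satisfies*

$$\log N=(c/\sigma+o(1))\,n\sqrt{2\log n}, \tag{19}$$

*and one of them differs from $P^*$ in $n-o(n)$ rows.*

*Proof.* By symmetry, take $P_0$ to be the identity. By Theorem 1, $N$ counts the permutations with $m(P)>-c$.

For the upper bound, use (18) with $t=-c$. We have

$$d_{-c}+\Gamma_{-c}=\langle\sigma J,\hat P_{-c}-P_0\rangle-c\,d_{-c}\le\sigma\sum_i\big(\max_jJ_{ij}-J_{ii}\big).$$

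The summands are independent. Each is a $\sqrt2$-Lipschitz function of its row, with mean at most $\theta$. Gaussian concentration gives $\mathbb EN\le\exp(n(c\theta/\sigma+c^2/\sigma^2))$. Markov's inequality now gives the upper bound in (19).

For the lower bound, fix $0<\epsilon<c/2$, and apply Lemma 8 with $u=(c-2\epsilon)/\sigma$. The union of the $r$ disjoint permutations is an $r$-regular bipartite graph. By van der Waerden's permanent bound [5], it has at least $r^nn!/n^n\ge(r/e)^n$ perfect matchings $R$. Every position in such an $R$ has $I_{ij}\ge\sigma\theta-c+2\epsilon$.

For each $R$, choose a maximizer $P_R$ of $\langle I+(c-\epsilon)R,\cdot\rangle$. It is damped, by Lemma 2 and Theorem 1. We show that it is close to $R$.

Subtract $\sigma\theta$ from every entry of $I+(c-\epsilon)R$, and consider the rows where $P_R$ and $R$ differ. In each such row, $R$ scores at least $\epsilon$. In all these rows together, $P_R$ scores at most

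$$A=\sum_{ij}(I_{ij}-\sigma\theta)_+.$$

Hence $d(P_R,R)\le A/\epsilon$ for every $R$.

Since $\mathbb E(J_{ij}-\theta)_+\le1/(n\theta^2)$, the off-diagonal entries contribute $O(n/\log n)$ to $\mathbb EA$. The diagonal contributes $n^{o(1)}$. So w.h.p.

$$A/\epsilon\le\rho:=\lceil n/(\log n)^{3/4}\rceil.$$

At most $\binom n\rho\rho!\le n^\rho=\exp(o(n\theta))$ permutations lie within distance $\rho$ of a given one. Therefore

$$N\ge(r/e)^n n^{-\rho}=\exp((u+o(1))n\theta).$$

Letting $\epsilon\to0$ proves (19).

Finally, one of the $r$ disjoint permutations shares at most $n/r$ positions with $P^*$. Its $P_R$ differs from $P^*$ in at least $n-n/r-\rho$ rows. ∎

### 6.2. Decoding Without a Reset

A decoder that is not reset can keep its previous answer forever.

**Proposition 10.** *Fix $c>0$ and $0\le x<2$. W.h.p. there is a signal $I'$ with $|I-I'|=o(1)$ whose unique nearest permutation is some $P\ne P^*$, and which has a positively damped equilibrium with output $P$ with the following property. If the network starts at that equilibrium and receives $I$, then $V(t)\to P$.*

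*Proof.* By Corollary 3, choose $P$ with $m(P)=-m^*$, and put $I'=I+2m^*P$. The margin of $P$ for $I'$ is $m^*>0$. Theorem 1 gives an equilibrium for $I'$ with all $\mu_{ij}\ge m^*$.

The same $P$ and $p$ define an equilibrium for $I$ with all $\mu_{ij}\ge-3m^*$. The distance between the two equilibria is $|I-I'|=2m^*\sqrt n$. This tends to zero by Theorem 6, because $b(x)>1/2$. Apply the basin estimate of Theorem 1 with $\delta=c-3m^*$. ∎

The multipliers also obey a speed limit, valid along every trajectory of the nonlinear system. Put $U=\sum_i\alpha_i+\sum_j\beta_j$ and $Q=\sum_{ij}\lambda_{ij}-U/2$. For every signal and every $c$, equation (4) gives

$$\dot Q=n-|V|^2\le n. \tag{20}$$

**Proposition 11.** *Fix $c\ge0$ and $\kappa>0$, and assume (2). W.h.p. the following holds. Start the network at any positively damped equilibrium for $I$, and apply a noise-free signal $\kappa P_1$, where $P_1$ is any permutation. The full state needs time at least*

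$$\big((1-o(1))\,\sigma\theta-\kappa-3c\big)\,n \tag{21}$$

*to come within distance $1$ of a positively damped equilibrium for the new signal.*

*Proof.* Consider an equilibrium with signal $Y$ and output $P$, and put $w=Y-B^Tp$. Summing (5) gives

$$Q=\sum_{ij}Y_{ij}-2\langle Y,P\rangle-(n-\tfrac32)U. \tag{22}$$

Also $U=\langle Y,R\rangle-\langle w,R\rangle$ for every permutation $R$. If $D\succ0$, its diagonal gives $\mu_{ij}>-3c$. Thus $w_{ij}<3c/2$ off the support of $P$, and $w_{ij}>-3c/2$ on it.

For the new signal, take $R=P$. This gives $U\le n(\kappa+3c/2)$.

For the old signal, apply Lemma 8 with $u=1$, and choose among its permutations an $R$ that shares at most $n/r$ positions with $P$. The four-entry argument for (14) gives $w_{ij}=O(\theta)$ at the shared positions. Hence

$$U\ge n\big(\sigma(\theta-1)-3c/2\big)-o(n).$$

For both signals, the first two terms of (22) are $O(n\log n)$ w.h.p. By (2), $\sigma\theta$ is bounded away from zero. So the new value of $Q$ exceeds the old one by at least $((1-o(1))\sigma\theta-\kappa-3c)n^2$. A displacement of length $1$ changes $Q$ by at most $n+1$. Equation (20) now gives (21). ∎

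At a fixed noise level, the bound (21) is $(1-o(1))\sigma n\sqrt{2\log n}$ for every fixed $c$. It concerns the whole state, including the multipliers, and does not say when the output first becomes correct.

## 7. Conclusions

Lagrange multipliers make the constraints of the analog decoder exact, but the penalty still decides which answers are stable. The best damping at a permutation is $c+m(P)$. Raising $c$ therefore adds the same damping to the right answer and to every wrong one.

For large $n$ and Gaussian noise below the threshold for error-free decoding ($x<2$), no penalty strength gives both a size-independent local decay rate and freedom from wrong attractors. For $1<x<2$ the best rate is $n^{-b(x)+o(1)}$, which is the reciprocal of the number of decoding errors up to a factor $n^{o(1)}$. For $x>2$ a constant local rate is possible.

The probabilistic results are asymptotic and do not dispute the experiments at $n=5$ and $n=20$. We have not determined which attractor is reached from a particular reset state, or whether almost every trajectory converges. The critical case $x=2$ also remains open, as does attainability of the rate bound for $x\le1$.
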